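\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SoC}{\textsc{Sink-or-Clash}}
\newcommand{\SU}{\textsc{Sink-USO}}
\newcommand{\CtC}{\textsc{Certificate-to-Clash}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cH}{\mathcal{H}}

\title{Sink-Finding in Unique Sink Orientations Has the Same\\ Exponential Growth Rate With and Without the Promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a unique sink orientation (USO) of the $n$-cube, every face has exactly one sink. The promise version of sink-finding asks for the sink of a USO. The non-promise version receives an arbitrary outmap and asks for a sink or a \emph{clash}, which is a pair of vertices that refutes the USO property. Marques asked how the numbers of vertex evaluations needed for the two versions are related.

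We prove that they differ by a factor of at most $2^{o(n)}$, both for deterministic and for randomized algorithms. Moreover, a bound $O(c^n)$ with $c>1$ for the promise version gives a bound $n^{O(1)}c^n$ without the promise. Our method also lowers the randomized bound for the non-promise version from about $1.531^n$ to $O(1.4383^n)$, the best bound known with the promise. The route previously suggested for such results was to turn a set of evaluations that fits no USO into a clash. We show that brute force is optimal for this task up to a polynomial factor: for some such set of $O(n\log n)$ evaluations, a randomized algorithm needs $\Omega(2^n/n^5)$ further queries to find a clash, even if it has an oracle for the sinks of all faces. Whether the two versions are polynomially related remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Unique sink orientations describe what a pivoting algorithm sees of an optimization problem. They arise from linear complementarity problems with a P-matrix~\cite{SW78} and from linear programs~\cite{GS06}. Szab\'o and Welzl~\cite{SW01} introduced the model in which an algorithm learns the orientation through \emph{vertex evaluations} and has to evaluate the sink. Let $q(n)$ be the deterministic query complexity of this problem in dimension $n$, and let $\tilde q(n)$ be the expected randomized one. The published upper bounds are $q(n)\in O(1.61^n)$ and $\tilde q(n)\in O(1.4383^n)$~\cite{SW01,Tes04}. The lower bounds were improved very recently by Batziou, Fearnley, Hollender and Savani~\cite{BFHS26} and by Balig\'acs, Disser and Mosis~\cite{BDM26}, who proved $\tilde q(n)\ge n^{\Omega(\log n)}$.

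These algorithms are promised that their input is a USO. Fearnley, Gordon, Mehta and Savani~\cite{FGMS20} removed the promise by also accepting a \emph{clash}, that is, two vertices whose outmaps agree on the face they span. Marques~\cite{Mar24} called this total search problem \SoC{} and started the study of its query complexities $t(n)$ and $\tilde t(n)$. He adapted the Fibonacci Seesaw and the Product Algorithm, and he found that $t(n)=q(n)$ for $n\le 4$. He also found evidence that the promise matters. The optimal $4$-dimensional algorithm of Szab\'o and Welzl fails without it, and $\tilde t(n)>\tilde q(n)$ for $n=1,2,3$. Since the Product Algorithm raises these small values to a power, his randomized bound of about $1.531^n$ is exponentially worse than the one with the promise.

The main question left open in~\cite{Mar24} is how large the gap between the two versions can be. A promise algorithm can only fail if its evaluations fit no USO, and a minimal set of such evaluations is called a \emph{certificate}. Marques therefore proposed to bound the gap by the cost of finding a clash once a certificate is known. We determine the gap on the exponential scale, and we determine this cost up to a polynomial factor.

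Section~\ref{sec:prelim} recalls the definitions, together with the known description of USOs as tilings.

In Section~\ref{sec:transfer} we convert arbitrary promise algorithms into algorithms for \SoC. We obtain
\[
q(n)\le t(n)\le 2^{o(n)}q(n)\qquad\text{and}\qquad \tilde q(n)\le\tilde t(n)\le 2^{o(n)}\tilde q(n).
\]
Thus the differences seen in small dimensions do not affect the base of the exponential. A bound $O(c^n)$ with $c>1$ carries over with a polynomial loss. A bound $2^{O(n^\gamma)}$ with $0<\gamma<1$ carries over with the larger exponent $1/(2-\gamma)$. We also get $\tilde t(n)\in O(1.4383^n)$. The construction is the Product Algorithm of~\cite{SW01,Mar24} with two additions. A small cube on which the promise algorithm fails is searched exhaustively, which is affordable because it ends the whole computation. In the randomized case, small cubes are also searched at random, because a non-USO can slow an algorithm down without making it fail. We close the section by showing that accepting certificates with four vertices, as suggested in~\cite{Mar24}, saves a deterministic algorithm at most a factor $O(n)$.

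In Section~\ref{sec:cert} we show that the exhaustive search cannot be replaced by a substantially faster general procedure. There are certificates with $O(n\log n)$ vertices from which a randomized algorithm needs $\Omega(2^n/n^5)$ queries to reach a clash, even with an oracle for the sinks of faces. Sinks are not accepted as solutions here, so this is not a lower bound on $t(n)$. The proof shows that a few evaluations can impose an exponentially large formula on the rest of the cube. The closest earlier results are the classification of certificates with at most four vertices~\cite{Sch04,Mar24} and a theorem of Borzechowski and Weber~\cite{BW23}, who proved that completing a partial orientation given by a circuit is \texttt{PSPACE}-hard. Their partial orientations may prescribe exponentially many edges, whereas ours are short lists of evaluations.

\section{Preliminaries}\label{sec:prelim}

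\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For bitstrings, $\oplus$ and $\wedge$ act bitwise, $u\cdot v$ is the concatenation, $u_I$ is the restriction to $I$, and $e_i$ is the $i$th unit vector. A \emph{face} of $\bits^n$ is obtained by fixing some dimensions, and the other dimensions are \emph{free}. Logarithms have base $2$.

\subsection{Unique Sink Orientations}

An \emph{outmap} is any function $s\colon\bits^n\to\bits^n$, where $s(v)_i=1$ is read as ``the $i$-edge leaves $v$''. A vertex $v$ of a face is a \emph{sink} of that face if $s(v)_i=0$ for all its free dimensions $i$.

\begin{definition}[Clash]
Two distinct vertices $u,v$ \emph{clash} if $(s(u)\oplus s(v))\wedge(u\oplus v)=0^n$.
\end{definition}

\begin{theorem}[{\cite[Lemma 2.3]{SW01}}]\label{thm:sw}
An outmap describes a USO if and only if it has no clash.
\end{theorem}

\begin{problem}[\SU]
Given an oracle for the outmap of a USO, evaluate its sink.
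\end{problem}

\begin{problem}[\SoC]
Given an oracle for any outmap, evaluate a sink of the cube or two vertices that clash.
\end{problem}

As in~\cite{Mar24}, $q(n)$ and $t(n)$ are the worst-case numbers of queries of the best deterministic algorithms for these two problems. The numbers $\tilde q(n)$ and $\tilde t(n)$ are the worst-case expected numbers of queries of the best randomized algorithms that never err. A randomized algorithm is a distribution over deterministic ones, and no algorithm repeats a query. A USO has no clash, so $q(n)\le t(n)$ and $\tilde q(n)\le \tilde t(n)$. Any vertex can be the sink, so $q(n)\ge\tilde q(n)\ge 3/2$ for $n\ge1$.

\begin{definition}[Certificate \cite{Mar24}]
A \emph{partial outmap} assigns values in $\bits^n$ to some vertices, its \emph{known} vertices. It is \emph{completable} if it extends to a USO. A \emph{$k$-certificate} is a non-completable partial outmap with $k$ known vertices that becomes completable when any one of them is forgotten.
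\end{definition}

Every non-completable partial outmap contains a certificate.

\begin{lemma}[{\cite[Lemmas 4.21 and 4.22]{Sch04}}]\label{lem:three}
A partial outmap with at most three known vertices and no clash is completable.
\end{lemma}

\subsection{Tilings}\label{sec:tilings}

USOs correspond to periodic cube tilings~\cite{Sch04,BDW22}. We need the following form of this correspondence in Section~\ref{sec:cert}.

Give each dimension $i$ of a set $I$ two Boolean variables $x_i$ and $x_i'$, and let $\Omega_I$ be the set of all $4^{|I|}$ assignments, called \emph{points}. A point is \emph{diagonal} if $x=x'$.

\begin{definition}[Boxes and Tiles]
A \emph{box} is a subset of $\Omega_I$ obtained by fixing at most one of $x_i,x_i'$ for each $i$. It is a \emph{tile} if exactly one of them is fixed for each $i$. A \emph{tiling} is a partition of $\Omega_I$ into tiles.
\end{definition}

The tile of a known vertex $v$ fixes $x_i=v_i$ if $s(v)_i=v_i$, and it fixes $x_i'=v_i$ otherwise. This is a bijection between pairs $(v,s(v))$ and tiles.

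\begin{lemma}\label{lem:tiles}
The following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item A family of tiles comes from an outmap if and only if it covers every diagonal point exactly once.
\item Two distinct vertices clash if and only if their tiles intersect. Hence USOs correspond to tilings.
\item If a tile $T$ lies in a box, then the box has a partition into tiles that includes $T$.
\item For every face there is a point that lies in the tile of $v$ if and only if $v$ is a sink of that face.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The only diagonal point in the tile of $v$ is $x=x'=v$.

(ii) The tiles of $u$ and $v$ are disjoint if and only if they fix some variable to different values. This happens in dimension $i$ exactly when $u_i\ne v_i$ and $s(u)_i\neq s(v)_i$. The second statement follows from Theorem~\ref{thm:sw} and (i), because $2^{|I|}$ disjoint tiles fill $\Omega_I$.

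(iii) Fix the variables that are fixed by $T$ but not by the box, in all possible ways.

(iv) Take $(x_i,x_i')=(a,a)$ if the face fixes dimension $i$ to $a$, and $(x_i,x_i')=(0,1)$ if $i$ is free.
\end{proof}

A \emph{point query} names a point and returns all tiles of the outmap that contain it. By (iv), one point query can evaluate a vertex, or list and evaluate all sinks of a face.

\section{Algorithms for \SoC}\label{sec:transfer}

All upper bounds on $t$ and $\tilde t$ in terms of $q$ and $\tilde q$ come from the following inequality.

\begin{theorem}\label{thm:master}
Let $n=k_1+\dots+k_m$ with positive integers $k_i$. Put $Q_i=\prod_{j\ge i}q(k_j)$ and $\tilde Q_i=\prod_{j\ge i}\tilde q(k_j)$, so that $Q_{m+1}=\tilde Q_{m+1}=1$. Then
\[
t(n)\le Q_1+\sum_{i=1}^m 2^{k_i}Q_{i+1}
\qquad\text{and}\qquad
\tilde t(n)\le 6\Big(\tilde Q_1+\sum_{i=1}^m i^2\,4^{k_i}\tilde Q_{i+1}\Big).
\]
\end{theorem}

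The terms $Q_1$ and $\tilde Q_1$ are the costs of the Product Algorithm under the promise. The cost of removing the promise is a sum over the levels of the recursion, while in~\cite{Mar24} each level contributes a factor.

\subsection{Deterministic Algorithms}

Split $[n]$ into consecutive blocks $B_1,\dots,B_m$ of sizes $k_1,\dots,k_m$. Let $\mathcal A_i$ be an optimal algorithm for \SU{} in dimension $k_i$. For $z\in\bits^{k_1+\dots+k_{i-1}}$, the procedure $\textsc{Solve}(i,z)$ works in the face of all vertices with prefix $z$. It either returns an evaluated sink of this face or \emph{reports} an evaluated clash. When a recursive call reports a clash, its caller immediately reports the same clash.

The procedure $\textsc{Solve}(m+1,z)$ evaluates $z$ and returns it. For $i\le m$ and $y\in\bits^{k_i}$, the \emph{call} $y$ of $\textsc{Solve}(i,z)$ is $\textsc{Solve}(i+1,z\cdot y)$. If it returns a vertex $w_y$, we put $s'(y)=s(w_y)_{B_i}$. No call is made twice.

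\medskip
\noindent\textbf{Procedure} $\textsc{Solve}(i,z)$ for $i\le m$:
\begin{enumerate}[nosep]
\item Simulate $\mathcal A_i$, answering each query $y$ with $s'(y)$. If $s'(y)=0^{k_i}$, return $w_y$. Otherwise, if the answers given so far are not completable, go to Step~2.
\item Make all remaining calls. If two vertices $y,y'$ clash in $s'$, report $(w_y,w_{y'})$. Otherwise $s'$ is a USO; return $w_y$ for its sink $y$.
\end{enumerate}
\medskip

The simulation is well defined, because $\mathcal A_i$ is only asked for a new query while its answers agree with some USO. If $s'(y)=0^{k_i}$, then $w_y$ is a sink of the face with prefix $z$. If $y$ and $y'$ clash in $s'$, then $w_y$ and $w_{y'}$ clash in $s$: their positions agree on the blocks before $B_i$, and their outmaps vanish on the blocks after $B_i$. So $\textsc{Solve}(1,\cdot)$, run with the empty prefix, solves \SoC.

\begin{proof}[Proof of the deterministic bound in Theorem~\ref{thm:master}]
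Let $b_i=\sum_{j\ge i}2^{k_j}Q_{j+1}$. We show by downward induction on $i$ that $\textsc{Solve}(i,z)$ makes at most $Q_i$ evaluations if it returns a vertex, and at most $Q_i+b_i$ if it reports a clash. This is clear for $i=m+1$.

If Step~2 is reached, then the known part of $s'$ is not completable. So either a remaining call reports a clash, or $s'$ has a clash by Theorem~\ref{thm:sw}. Therefore a vertex can only be returned in Step~1. This takes at most $q(k_i)$ calls, each of cost at most $Q_{i+1}$.

If a clash is reported, then at most $2^{k_i}$ calls were made, and at most one of them reported a clash. The cost is at most $2^{k_i}Q_{i+1}+b_{i+1}=b_i$.
\end{proof}

\subsection{Randomized Algorithms}

Now let $\mathcal A_i$ be an optimal randomized algorithm. There are two new difficulties. First, a face may have several sinks, so $s'$ depends on the coins of the calls. Second, if $s'$ is not a USO, then $\mathcal A_i$ may exceed its expected cost and still find a sink without noticing a violation. We deal with the second difficulty by adding an \emph{audit} at the start of $\textsc{Solve}(i,z)$.
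\begin{enumerate}[start=0]
\item With probability $p_i=2^{-k_i}/i^2$, go directly to Step~2.
\end{enumerate}

\begin{proof}[Proof of the randomized bound in Theorem~\ref{thm:master}]
Define $a_{m+1}=1$, $b_{m+1}=0$ and
\[
a_i=\big(\tilde q(k_i)+p_i2^{k_i}\big)a_{i+1},\qquad b_i=b_{i+1}+\frac{2^{k_i}}{p_i}\,a_{i+1}.
\]
We claim that for every outmap and all $i,z$, the number $N$ of evaluations of $\textsc{Solve}(i,z)$ and its probability $h$ of reporting a clash satisfy
\begin{equation}\label{eq:inv}
\mathbb E[N]\le a_i+b_i h.
\end{equation}
This holds for $i=m+1$. Let $i\le m$.

Draw independent coins for all $2^{k_i}$ possible calls in advance. They determine the outcome and the cost $N_y$ that each call $y$ would have. Let $h_y$ be the probability that call $y$ would report a clash. Let $\mathcal B$ be the event that some call would report a clash, or that all would return vertices and the resulting $s'$ is not a USO. This event is independent of the audit and of the coins of $\mathcal A_i$.

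Let $M$ be the number of calls that are made. If $\mathcal B$ does not occur and there is no audit, then $\mathcal A_i$ runs on a USO that is independent of its coins. In all other cases, $M\le 2^{k_i}$. Moreover, an audit under $\mathcal B$ always ends with a clash, so $h\ge p_i\Pr[\mathcal B]$. Hence
\[
\mathbb E[M]\le \tilde q(k_i)+2^{k_i}\big(p_i+\Pr[\mathcal B]\big)\le \tilde q(k_i)+p_i2^{k_i}+\frac{2^{k_i}}{p_i}\,h.
\]
Whether call $y$ is made does not depend on the coins of call $y$. By the induction hypothesis,
\[
\mathbb E[N]=\sum_y\Pr[y\text{ is made}]\,\mathbb E[N_y]\le a_{i+1}\mathbb E[M]+b_{i+1}\sum_y\Pr[y\text{ is made}]\,h_y .
\]
The terms of the last sum are the probabilities of the disjoint events ``call $y$ is made and reports a clash''. So this sum is at most $h$, and \eqref{eq:inv} follows.

Finally, $a_i\le\tilde Q_i\prod_{j\ge1}(1+j^{-2})\le e^{\pi^2/6}\tilde Q_i\le6\tilde Q_i$, and $b_1=\sum_i i^24^{k_i}a_{i+1}$. The bound follows from $\tilde t(n)\le a_1+b_1$.
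\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:main}
The following statements hold for $(q,t)$, and also with $(\tilde q,\tilde t)$ in place of $(q,t)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every fixed $k\ge 1$, we have $t(n)\in O\big(q(k)^{n/k}\big)$.
\item We have $q(n)\le t(n)\le2^{o(n)}q(n)$, and $\lim_{n}t(n)^{1/n}=\lim_n q(n)^{1/n}=\inf_k q(k)^{1/k}$.
\item If $q(n)\in O(c^n)$ for a constant $c>1$, then $t(n)\le n^{O(1)}c^n$.
\item If $q(n)\le 2^{O(n^\gamma)}$ for a constant $0<\gamma<1$, then $t(n)\le 2^{O(n^{1/(2-\gamma)})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We only use the inequality $t(n)\le 6\big(Q_1+\sum_i i^24^{k_i}Q_{i+1}\big)$, which holds in both settings.

(a) Take $m=\lceil n/k\rceil$ blocks, with $k_1\le k$ and $k_2=\dots=k_m=k$. Then $Q_1\le 2^kq(k)^{m-1}$ and $Q_{i+1}=q(k)^{m-i}$. The series $\sum_i i^2q(k)^{-i}$ converges because $q(k)\ge3/2$.

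(b) Let $\rho=\inf_kq(k)^{1/k}$, so that $\rho\geq 1$ and $q(n)\ge\rho^n$ for all $n$. Given $\varepsilon>0$, choose $k$ with $q(k)^{1/k}\le(1+\varepsilon)\rho$. By (a), there is a constant $C_\varepsilon$ such that
\[
\rho^n\le q(n)\le t(n)\le C_\varepsilon(1+\varepsilon)^n\rho^n\qquad\text{for all }n.
\]
Both claims follow.

(c) Let $q(k)\le Cc^k$ for all $k$, where $C\ge1$, and choose $\delta>0$ with $4^\delta\le c$. Put $n_0=0$, and define
\[
k_i=\min\{\lfloor\delta n_{i-1}\rfloor+1,\;n-n_{i-1}\},\qquad n_i=n_{i-1}+k_i
\]
until $n_m=n$. We have $n_1=1$ and $n_i\ge(1+\delta)n_{i-1}$ for $i<m$, so $m\in O(\log n)$. Furthermore, $Q_1\le C^mc^n$ and
\[
4^{k_i}Q_{i+1}\le 4c^{n_{i-1}}\cdot C^mc^{n-n_i}\le4C^mc^n .
\]
Hence $t(n)\in O(m^3C^mc^n)$, and $m^3C^m$ is polynomial in $n$.

(d) Use $\lceil n/k\rceil$ blocks of size at most $k=\lceil n^{1/(2-\gamma)}\rceil$. Then $\log t(n)\in O(k+nk^{\gamma-1}+\log n)=O(k)$.
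\end{proof}

The value $\tilde q(3)=4074633/1369468<1.4383^3$ is due to Rote (see~\cite{SW01,Tes04}). So (a) gives the following improvement of the bound in~\cite{Mar24}.

\begin{corollary}
$\tilde t(n)\in O(1.4383^n)$.
\end{corollary}

Part (b) can also be read as a statement about lower bounds. An adversary that aims at an exponential bound for \SU{} never has to keep its answers completable. It is enough to avoid sinks and clashes.

\begin{corollary}
If $t(n)\ge c^n$ for infinitely many $n$, then $q(n)\ge c^n$ for every $n$. The same holds for $\tilde t$ and $\tilde q$.
\end{corollary}

\subsection{Accepting 4-certificates}

Let $t_4(n)$ be the deterministic query complexity of evaluating a sink, a clash or a $4$-certificate. This function is non-decreasing. Indeed, a solution for the padded outmap $(v,w)\mapsto(s(v),w)$ projects to a sink of $s$ or to a non-completable set of at most four vertices, and Lemma~\ref{lem:three} applies.

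We use the following consequence of the classification in~\cite{Mar24}. It combines the lemmas on non-spanned and projectable dimensions there with the theorem that a $4$-certificate without such dimensions is $3$-dimensional.

\begin{lemma}[{\cite[Section 5.2]{Mar24}}]\label{lem:four}
For every $4$-certificate there is a set $I$ of three dimensions such that restricting the vertices and their outmaps to $I$ gives a $4$-certificate, and in each dimension outside $I$ the four vertices have the same position or the same outmap bit.
\end{lemma}

\begin{theorem}
$t_4(n)\le t(n)\le(1+4n/3)\,t_4(n)$.
\end{theorem}
\begin{proof}
The first inequality is trivial. For the second, run an optimal algorithm for $t_4$, and suppose that it finds a $4$-certificate. Take $I$ from Lemma~\ref{lem:four}. Let $J$ be the set of dimensions outside $I$ in which the four positions are not all equal. The four outmaps have a common restriction $o$ to $J$.

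For each of the four $y\in\bits^I$ that do not occur in the certificate, consider the face that has $J$ free, equals $y$ on $I$, and agrees with the certificate elsewhere. Run an optimal algorithm for $t_4$ on this face with the outmap $v\mapsto s(v)_J\oplus o$. A clash of this outmap is a clash of $s$.

If all four runs find sinks, we have eight evaluated vertices whose restrictions to $I$ form an outmap that is not a USO. Two of these restrictions clash. The corresponding vertices clash in $s$, because their outmaps agree on $J$ and their positions agree outside $I\cup J$.

If some run finds a $4$-certificate, we discard everything else and repeat the construction inside its face. The dimension drops by at least $3$ each time. So there are at most $n/3$ rounds, with at most four runs each.
\end{proof}

\section{From Certificates to Clashes}\label{sec:cert}

Step~2 of \textsc{Solve} answers a certificate by evaluating the whole small cube. In this section we show that no general method does much better.

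\begin{problem}[\CtC]
Given a certificate and an oracle for an outmap that extends it, find a clash.
\end{problem}

A clash exists by Theorem~\ref{thm:sw}, and $2^n$ evaluations find it.

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there is a certificate in dimension $n$ with $O(n\log n)$ known vertices for which every randomized algorithm that solves \CtC{} with probability at least $1/2$ needs $\Omega(2^n/n^5)$ queries in the worst case. This holds even if point queries are allowed.
\end{theorem}

\subsection{Cubical Formulas}

The certificates encode formulas that repeat the same clauses over large faces of a cube.

\begin{definition}[Cubical Formula]
A \emph{cubical formula} over $\bits^m$ consists of
\begin{itemize}[nosep]
\item \emph{variables} $X$, each with a set $J_X\subseteq[m]$ of size at most $1$, and
\item \emph{clauses} $\kappa$, each a disjunction of one to three literals, together with a face $C_\kappa\subseteq\bits^m$.
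\end{itemize}
Its \emph{size} is the number of variables plus the number of clauses. An \emph{assignment} gives each variable a function $X\colon\bits^m\to\bits$ that does not depend on the dimension in $J_X$, if there is one. A clause $\kappa$ is \emph{violated at} $p$ if $p\in C_\kappa$ and $\kappa$ is false under the values $X(p)$. The formula is \emph{satisfiable} if some assignment has no violation.
\end{definition}

Thus a variable labels the vertices of $\bits^m$ if $J_X=\emptyset$, and it labels the $j$-edges if $J_X=\{j\}$.

\begin{theorem}\label{thm:embed}
Let $\Phi$ be a cubical formula of size $M$ over $\bits^m$, and let $n\ge m+4\lceil\log(18M+1)\rceil+5$. There is a clash-free partial outmap $s_\Phi$ in dimension $n$, with $O(M(n-m))$ known vertices, that has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item If $s_\Phi$ is completable, then $\Phi$ is satisfiable.
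\item Every assignment $a$ gives an outmap $s_a$ that extends $s_\Phi$. For every point there is a $p\in\bits^m$, independent of $a$, such that the values $X(p)$ determine the answer to the point query.
\item Each vertex is labelled with at most one pair $(\kappa,p)$, independently of $a$. Every clash of $s_a$ contains a vertex with a label $(\kappa,p)$ such that $a$ violates $\kappa$ at $p$.
\end{enumerate}
\end{theorem}

We first put $\Phi$ into a normal form. Replace each variable $X$ by six variables $X^{c,b}$ with the same set $J_X$, where $c\in[3]$ and $b\in\bits$. The variable $X^{c,b}$ has \emph{color} $c$ and stands for ``$X=b$''. For all $c\ne c'$, add the clauses $X^{c,0}\vee X^{c',1}$ and $\neg X^{c,0}\vee\neg X^{c',1}$ on the whole cube. These six pairs of variables form a cycle, so the added clauses hold exactly when the six variables have their intended meaning for some $X$. In each old clause, replace the $c$th literal by the corresponding variable of color $c$.

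This preserves satisfiability and gives size at most $18M$. An old assignment translates pointwise into a new one with the same violations. So it is enough to treat a formula of size at most $18M$ in which the variables of every clause have distinct colors, and every clause has a \emph{sign} $b$: it says that at least one of its variables equals $b$.

\subsection{The Construction}

The $n$ dimensions are split into a set $G$ of size $2$, a set $H$ of size $3$, and a set $L$ of \emph{location} dimensions. We write a point as $(g,h,\ell,\ell')$, where $g\in\Omega_G$, $h\in\Omega_H$, and $\ell,\ell'\in\bits^L$ list the unprimed and the primed variables of $L$. We call $\ell$ the \emph{location} of the point. Every tile is a product of a $G$-factor, an $H$-factor and an $L$-factor.

The main observation is that a tile which fixes $\ell'_j$ leaves $\ell_j$ free. So a single known vertex can constrain exponentially many locations. The dimensions in $G$ will store truth values, and those in $H$ will check clauses.

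\paragraph{Truth values.}
Call the variables of the two dimensions of $G$ $(\alpha,\alpha')$ and $(\beta,\beta')$. Define the tiles
\[
E=\{\alpha'=0,\beta'=1\},\quad F=\{\alpha=0,\beta=0\},\quad P_0=\{\alpha=1,\beta'=0\},\quad P_1=\{\alpha'=1,\beta=1\}
\]
and, in the order $(\alpha,\alpha',\beta,\beta')$, the points
\[
y=(0,1,0,0)\in F\setminus E,\qquad z_0=(1,1,0,0)\in P_0,\qquad z_1=(0,1,1,0)\in P_1.
\]

\begin{lemma}\label{lem:G}
For each $b\in\bits$, there is a tiling $\mathcal E_b$ of $\Omega_G$ that contains $P_b$ and $E$, and a tiling $\mathcal F_b$ that contains $P_b$ and $F$. Every tile that contains $y$ and is disjoint from $E$ contains $z_0$ or $z_1$.
\end{lemma}
\begin{proof}
Each of $E,F$ disagrees with each $P_b$ in a variable that both fix. Split $\Omega_G$ along this variable and apply Lemma~\ref{lem:tiles}(iii) to both halves.

A tile disjoint from $E$ fixes $\alpha'$ or $\beta'$, so it leaves $\alpha$ or $\beta$ free. Changing $\alpha$ in $y$ gives $z_0$, and changing $\beta$ gives $z_1$.
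\end{proof}

\paragraph{Clauses.}
On $H$ we use a $4$-certificate from~\cite{Mar24}, namely
\[
s(111)=000,\qquad s(100)=110,\qquad s(010)=011,\qquad s(001)=101 .
\]
It has no clash. It is not completable, since $000$ would be a second sink. Call its four tiles $U_0,U_1,U_2,U_3$. They are pairwise disjoint, and no tiling contains all of them. By Lemma~\ref{lem:three}, for each $c\in\{0,1,2,3\}$ we can fix a tiling $\cH_c$ of $\Omega_H$ that contains the three tiles other than $U_c$. Let $\cH_\bot$ be the family of tiles of a fixed outmap that extends the certificate. It is not a tiling, but it covers every diagonal point exactly once.

\paragraph{Locations.}
Identify the variables and clauses with distinct numbers in $[18M]$. Split $L$ into four \emph{registers}, each with at least $\lceil\log(18M+1)\rceil$ dimensions, and a copy of $[m]$. A location is then written $\ell=(r_1,r_2,r_3,r_4,p)$, where the $r_i$ are numbers and $p\in\bits^m$. We use the following faces of $\bits^L$.
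\begin{itemize}
\item The \emph{territory} of a variable $X$ of color $c$ is $T_X=\{r_c=X\}$. Let $D_X$ consist of $J_X$ and of all dimensions of the three registers other than $r_c$. The faces of $T_X$ whose free dimensions are exactly $D_X$ are the \emph{cells} of $X$. They partition $T_X$. An assignment is the same as a value for every cell, the cell containing $\ell$ having value $X(p)$.
\item The \emph{site} $S_X\subseteq T_X$ is given by $r_c=r_4=X$, with the other two registers equal to $0$.
\item The \emph{site} $S_\kappa$ of a clause $\kappa$ is given by $r_4=\kappa$, $p\in C_\kappa$, and, for each $c\in[3]$, by $r_c=X$ if $\kappa$ has a variable $X$ of color $c$ and $r_c=0$ otherwise.
\end{itemize}
Territories of the same color are disjoint, and all sites are disjoint. The site $S_X$ meets no territory other than $T_X$. The site $S_\kappa$ lies in the territories of the variables of $\kappa$ and meets no other.

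For a face $C\subseteq\bits^L$, let $[C]$ be the tile of $\Omega_L$ given by $\ell\in C$ and $\ell'_i=0$ for all free dimensions $i$ of $C$. For a free dimension $j$, let $[C]^j$ be the same tile with $\ell'_j=1$ in place of $\ell'_j=0$.

\paragraph{The known vertices.}
The partial outmap $s_\Phi$ consists of the following tiles. In (K1)--(K3), $X$ is any variable and $c$ is its color. In (K4), $\kappa$ is any clause and $b$ is its sign.
\begin{enumerate}[label=(K\arabic*),nosep]
\item $E\times U_c\times[T_X]$.
\item $F\times U_c\times[T_X]^j$ for every $j\in D_X$.
\item $F\times V\times[S_X]$ for every $V\in\cH_0\setminus\{U_c\}$.
\item $P_b\times U_c\times[S_\kappa]$ for $c=0$ and for every color $c$ that does not occur in $\kappa$.
\end{enumerate}
These are $O(M(n-m))$ tiles. The proof of Lemma~\ref{lem:complete} will show that they are pairwise disjoint, so they do form a clash-free partial outmap.

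\begin{lemma}\label{lem:sound}
If some tiling contains all tiles (K1)--(K4), then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Fix such a tiling, and fix points $h_c\in U_c$. Let $X$ have color $c$, let $\ell\in T_X$, and let $Y=Y_G\times Y_H\times Y_L$ be the tile that contains $(y,h_c,\ell,0)$. None of the tiles (K1)--(K3) of $X$ contains this point, so all of them are disjoint from $Y$. We draw three conclusions.

For $j\in D_X$, the point $(y,h_c,\ell,e_j)$ lies in a tile (K2). So $Y$ fixes $\ell'_j$ and leaves $\ell_j$ free. Hence $Y$ is the same tile for all locations $\ell$ in one cell of $X$.

The $H$-factor and the $L$-factor of the tile (K1) meet those of $Y$. So $Y_G$ is disjoint from $E$, and it contains $z_0$ or $z_1$ by Lemma~\ref{lem:G}.

Every cell of $X$ meets $S_X$. So the $G$-factor and the $L$-factor of each tile (K3) meet those of $Y$. Therefore $Y_H$ is disjoint from all $V\in\cH_0\setminus\{U_c\}$, which forces $Y_H=U_c$.

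Give the cell the value $1$ if $z_0\in Y_G$, and the value $0$ otherwise. Then $z_b\in Y_G$ whenever the value is different from $b$.

Suppose that this assignment violates a clause $\kappa$ of sign $b$ at $p$. Let $\ell$ be the location in $S_\kappa$ with last component $p$. Consider the tiles whose $G$-factor contains $z_b$ and whose $L$-factor contains $(\ell,0)$. Their $H$-factors form a tiling of $\Omega_H$. This tiling contains $U_c$ for every color $c$ of $\kappa$, because of the tile $Y$ of the corresponding variable. It contains the remaining $U_c$ because of (K4). No tiling contains all four, so there is no violation.
\end{proof}

\begin{lemma}\label{lem:complete}
The tiles (K1)--(K4) are pairwise disjoint, and parts (b) and (c) of Theorem~\ref{thm:embed} hold.
\end{lemma}
\begin{proof}
Fix an assignment $a$. We build a family of tiles in three steps.

\emph{Step 1: the cells.} Let $Q$ be a cell of a variable $X$ of color $c$, and let $d$ be its value. For every $\omega\in\bits^{D_X}$, add the tiles
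\[
A\times U_c\times\{\ell\in Q,\ \ell'_{D_X}=\omega\},\qquad
A\in\begin{cases}\mathcal E_d\setminus\{P_d\}&\text{if }\omega=0,\\ \mathcal F_d\setminus\{P_d\}&\text{if }\omega\ne0.\end{cases}
\]
They partition the set $(\Omega_G\setminus P_d)\times U_c\times\{\ell\in Q\}$.

\emph{Step 2: the remaining space.} Fix a location $\ell$. Let $K\subseteq[3]$ be the set of colors of the cells that contain $\ell$, and let $d_c$ be the value of the cell of color $c$. We add tiles whose $L$-factor fixes the location to $\ell$ and leaves $\ell'$ free. We list only their other two factors.
\begin{enumerate}[label=\textbf{Case \arabic*:},leftmargin=*]
\item $\ell$ is not in the site of a clause. Add $P_{d_c}\times U_c$ for $c\in K$. Also add $A\times V$ for all $A\in\mathcal F_0$ and $V\in\cH_0\setminus\{U_c:c\in K\}$. Together with Step~1, this covers each point with location $\ell$ exactly once.

\item $\ell=(r_1,r_2,r_3,r_4,p)\in S_\kappa$, where $\kappa$ has sign $b$. Then $K$ is the set of colors of $\kappa$. Let $K^-=\{c\in K:d_c\ne b\}$. If $K^-\ne K$, put $\cH=\cH_{c^*}$ for the least $c^*\in K\setminus K^-$. Otherwise $\kappa$ is violated at $p$, and we put $\cH=\cH_\bot$. In both cases $\cH$ contains $U_c$ for all $c\in K^-$ and all $c\in\{0,1,2,3\}\setminus K$. Add
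\begin{align*}
&P_{d_c}\times U_c&&\text{for }c\in K^-,\\
&A\times V&&\text{for }A\in\mathcal F_b\setminus\{P_b\}\text{ and }V\in\cH_0\setminus\{U_c:c\in K\},\\
&P_b\times V&&\text{for }V\in\cH\setminus\{U_c:c\in K^-\}.
\end{align*}
Now fix $g$ and $\ell'$, and list the $H$-factors of all tiles from Steps~1 and~2 whose other factors contain $g$ and $(\ell,\ell')$. This list is exactly $\cH_0$ if $g\notin P_b$, and exactly $\cH$ if $g\in P_b$.
\end{enumerate}
Call a tile \emph{defective} if it was added as $P_b\times V$ with $\cH=\cH_\bot$ and $V\notin\{U_0,\dots,U_3\}$. By the two cases, every diagonal point is covered exactly once. If two tiles intersect, then their $H$-factors are distinct intersecting members of $\cH_\bot$ at the location of a violation. Since the $U_c$ are pairwise disjoint, one of the two tiles is defective.

\emph{Step 3: the known vertices.} Each tile (K1)--(K4) lies in the corresponding box of the following list:
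\begin{align*}
&E\times U_c\times\{\ell\in T_X,\ \ell'_{D_X}=0\}, &&F\times U_c\times\{\ell\in T_X,\ \ell'_{D_X}=e_j\},\\
&F\times V\times\{\ell\in S_X\}, &&P_b\times U_c\times\{\ell\in S_\kappa\}.
\end{align*}
For every assignment, each of these boxes is a union of non-defective tiles of our family. A box of the first two kinds uses one tile from Step~1 for every cell of $X$. A box of the third kind uses one tile from Case~1 for every $\ell\in S_X$, where $K=\{c\}$. A box of the fourth kind uses one tile from the last line of Case~2 for every $\ell\in S_\kappa$. No tile is used by two boxes. So the boxes are pairwise disjoint, and so are the tiles (K1)--(K4).

By Lemma~\ref{lem:tiles}(iii), each box has a partition that includes its known tile. We choose it independently of $a$ and use it in place of the tiles that formed the box. This does not change how often any point is covered. By Lemma~\ref{lem:tiles}(i), the result is an outmap $s_a$, and it extends $s_\Phi$.

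The tiles that contain a point with location $(r_1,r_2,r_3,r_4,p)$ depend only on the values of the cells through this location. These are values $X(p)$, which proves (b).

Label a vertex $v$ with $(\kappa,p)$ if $v_L=(r_1,r_2,r_3,r_4,p)\in S_\kappa$. The non-defective tiles are still pairwise disjoint after Step~3. So by Lemma~\ref{lem:tiles}(ii), every clash contains the vertex $v$ of a defective tile. Such a tile fixes the location of a violation, and $v_L$ equals this location. This proves (c).
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} prove Theorem~\ref{thm:embed}.

\subsection{The Lower Bound}

We apply the construction to a Tseitin formula~\cite{Tse68} on the $m$-cube. It has variables $X_1,\dots,X_m$ with $J_{X_j}=\{j\}$, and variables $Z_0,\dots,Z_m$ with $J_{Z_j}=\emptyset$. On the whole cube it has the clause $\neg Z_0$ and, for each $j\in[m]$, the four clauses that express $Z_j=Z_{j-1}\oplus X_j$. It also has the clause $Z_m$ on the face $\{0^m\}$, and the clause $\neg Z_m$ on each facet $\{p_j=1\}$. Its size is $7m+3$.

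The variables $X_j$ describe a set of edges of the $m$-cube. The formula says that $0^m$ is the only vertex of odd degree, so it is unsatisfiable.

Let $N=2^m$. Choose $w\in\bits^m$ uniformly. Then choose a uniformly random edge set whose set of odd-degree vertices is the symmetric difference $\{0^m\}\triangle\{w\}$. With $Z_j=X_1\oplus\dots\oplus X_j$, this is an assignment whose violations are all at $w$. To \emph{probe} $p\in\bits^m$ means to learn the labels of the $m$ edges at $p$. The next lemma is the usual expansion argument for Tseitin formulas, and we include its proof for completeness.

\begin{lemma}\label{lem:tseitin}
If $Tm<N/2$, then an algorithm that makes $T$ probes includes $w$ among them with probability at most $Tm/N$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Let $\Gamma$ be the graph on $\bits^m$ formed by the edges whose labels are still unknown. Every set of $k\le N/2$ vertices of the cube is left by at least $k$ edges~\cite{Har64}. If all components of $\Gamma$ had at most $N/2$ vertices, then at least $N/2$ edges would be known. So $\Gamma$ has a component $C$ with more than $N/2$ vertices. Applying the same inequality to its complement gives $|C|\ge N-Tm$.

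All pairs of a vertex $w$ and an admissible edge set are equally likely. Given the known labels and a candidate for $w$, the unknown labels must have a prescribed parity at each vertex. This linear system is solvable if and only if the prescribed parities have an even sum on every component of $\Gamma$. When it is solvable, its number of solutions does not depend on the candidate. So, given the known labels, $w$ is uniform on one component of $\Gamma$.

A new probe replaces $C$ by some $C'\subseteq C$, and $C'$ is determined before the new labels are seen. If $w$ is uniform on $C$, then it lies in $C'$ with probability $|C'|/|C|$. If $w\notin C$, then $w\notin C'$. Hence the expectation of $\mathbf 1[w\in C]/|C|$ keeps its initial value $1/N$. At the end, this gives $\Pr[w\in C]\ge(N-Tm)/N$. Probed vertices are isolated in $\Gamma$, so they do not lie in $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
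Let $m=n-4\lceil\log n\rceil-37$, and let $\Phi$ be the formula above. Since $18(7m+3)+1\le256n$, Theorem~\ref{thm:embed} applies. It gives a non-completable partial outmap with $O(n\log n)$ known vertices. Take any certificate contained in it, and run the given algorithm on $s_a$ for the random assignment $a$ above.

By Theorem~\ref{thm:embed}(b), each point query can be answered with one probe. When the algorithm outputs two vertices, we probe the at most two vertices $p$ named in their labels. By Theorem~\ref{thm:embed}(c), one of these is $w$ if the output is a clash. So an algorithm with $T$ queries and success probability at least $1/2$ has $(T+2)m\ge N/2$, by Lemma~\ref{lem:tseitin}. Therefore
\[
T\ge \frac{2^{m-1}}{m}-2\in\Omega\big(2^n/n^5\big).\qedhere
\]
\end{proof}

The construction also locates \CtC{} among the black-box search problems. A problem in $\texttt{TFNP}^{\texttt{dt}}$ can be written as the search for a falsified clause in a sequence of unsatisfiable CNF formulas of polylogarithmic width, and reductions are computed by decision trees of polylogarithmic depth~\cite{GHJ24}. \SoC{} lies in the small subclass $\texttt{UEOPL}^{\texttt{dt}}$~\cite{FGMS20}. In contrast, no proper subclass that is closed under reductions contains \CtC{} for all sequences of certificates.

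\begin{corollary}
Every problem in $\texttt{TFNP}^{\texttt{dt}}$ reduces to \CtC{} for a suitable sequence of certificates.
\end{corollary}
\begin{proof}
Replace each clause $l_1\vee\dots\vee l_k$ by the clauses $\neg Z_1\vee l_1$, $\neg Z_i\vee Z_{i-1}\vee l_i$ for $2\le i\le k$, and $Z_k$, using new variables $Z_i$. The result is an unsatisfiable cubical formula with $m=0$ and quasi-polynomial size. Theorem~\ref{thm:embed} gives a certificate of polylogarithmic dimension.

Extend the input assignment by $Z_i=l_1\vee\dots\vee l_i$. Then only a clause $Z_k$ can be violated, and in that case the original clause is false. By the proof of Lemma~\ref{lem:complete}, an evaluation of $s_a$ depends on at most three variables, and each of them depends on polylogarithmically many input bits. A clash names at most two candidate clauses, which we check directly.
\end{proof}

\section{Future Work}

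We have not decided whether $t(n)>q(n)$ for some $n$. We also do not know whether $t(n)\le q(n)^{O(1)}$. This follows from Theorem~\ref{thm:main}(b) if $q$ grows exponentially, but part (d) loses in the exponent for stretched-exponential bounds. The same applies to $\tilde t$ and $\tilde q$. By Theorem~\ref{thm:lower}, this loss cannot be avoided through a faster procedure for arbitrary certificates. One would have to use some property of the certificates that good promise algorithms actually produce, or take a different route.

Finally, it would be interesting to know how the cost of \CtC{} grows with the number of known vertices when point queries are allowed. By Lemma~\ref{lem:four}, four point queries suffice for a $4$-certificate whenever each of them returns a tile, while $O(n\log n)$ known vertices can already force an almost exhaustive search.

\begin{thebibliography}{99}

\bibitem{BDM26}
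J.~Balig\'acs, Y.~Disser, and N.~Mosis.
Finding the sink of an acyclic unique sink orientation takes superpolynomial time.
arXiv:2612.37748, 2026.

\bibitem{BFHS26}
E.~Batziou, J.~Fearnley, A.~Hollender, and R.~Savani.
Finding the sink takes more time: An almost cubic lower bound for finding the sink of a USO.
arXiv:2612.31706, 2026.

\bibitem{BDW22}
M.~Borzechowski, J.~Doolittle, and S.~Weber.
A universal construction for unique sink orientations.
arXiv:2211.06072, 2022.

\bibitem{BW23}
M.~Borzechowski and S.~Weber.
On phases of unique sink orientations.
arXiv:2310.00064, 2023.

\bibitem{FGMS20}
J.~Fearnley, S.~Gordon, R.~Mehta, and R.~Savani.
Unique end of potential line.
\emph{Journal of Computer and System Sciences}, 114:1--35, 2020.

\bibitem{GS06}
B.~G\"artner and I.~Schurr.
Linear programming and unique sink orientations.
In \emph{Proceedings of SODA}, 2006.

\bibitem{GHJ24}
M.~G\"o\"os, A.~Hollender, S.~Jain, G.~Maystre, W.~Pires, R.~Robere, and R.~Tao.
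Separations in proof complexity and TFNP.
\emph{Journal of the ACM}, 71(4), 2024.

\bibitem{Har64}
L.~H. Harper.
Optimal assignments of numbers to vertices.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 12(1):131--135, 1964.

\bibitem{Mar24}
T.~Oliveira Marques.
Non-promise version of unique sink orientations.
arXiv:2408.17283, 2024.

\bibitem{Sch04}
I.~Schurr.
\emph{Unique Sink Orientations of Cubes}.
PhD thesis, ETH Z\"urich, 2004.

\bibitem{SW78}
A.~Stickney and L.~Watson.
Digraph models of Bard-type algorithms for the linear complementarity problem.
\emph{Mathematics of Operations Research}, 3(4):322--333, 1978.

\bibitem{SW01}
T.~Szab\'o and E.~Welzl.
Unique sink orientations of cubes.
In \emph{Proceedings of FOCS}, pages 547--555, 2001.

\bibitem{Tes04}
S.~Tessaro.
Randomized algorithms to locate the sink in low dimensional unique sink orientations of cubes.
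Semester thesis, ETH Z\"urich, 2004.

\bibitem{Tse68}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\end{thebibliography}

\end{document}
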